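# Random access codes and non-local resources: many copies and the optimal error

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaturvedi, Pawłowski and Horodecki showed that a no-signaling $(n\to1)$ random access code box (RB) on bits is equivalent to the $B_n$-BOX, a generalized PR-BOX. For $d>2$ symbols they gave a no-signaling box, RB (3), one copy of which cannot simulate the corresponding $B_n^d$-BOX. We treat any number of copies under arbitrary local wirings.

For the bit-valued target we find the exact answer. Given $k$ copies of any no-signaling $(n\to1,d)$ RB, one can simulate a $B_n$-BOX with error $e_n(1-2/d)^k$, where $e_n$ is the classical error. For RB (3) this is optimal for all $n$, $d$ and $k$. The known simulation is the case $d=2$, $k=1$.

For $d\ge3$, almost every no-signaling RB fails to simulate a $B_n^d$-BOX exactly, whatever the finite number of copies. Every one of them can approximate it, and at fixed small error the worst RB needs $d\log d$ copies, up to a factor $O(\log\log d)$. Polynomially many copies and $O(\log(md))$ bits of communication give $m$ parallel $B_n^d$-BOXes exactly. Finally, for RB (3) with one-way communication, we prove a converse that allows many copies and errors.

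## I. Introduction

The PR-BOX (PR) [1] is a no-signaling resource which attains the algebraic maximum of the CHSH expression. In an $(n\to1,d)$ random access code (RAC), Alice holds $n$ dits and sends one, and Bob has to recover whichever of her dits he is asked for. One PR wins the $(2\to1,2)$ RAC with certainty [2]. Concatenations of this protocol underlie the principle of information causality [3].

Grudka et al. [4] asked the converse question. They introduced the RB, a box which wins the RAC when supplied with the message, and proved that a no-signaling $(2\to1,2)$ RB is equivalent to a PR. Chaturvedi, Pawłowski and Horodecki [5] extended this to $n$ bits, with the $B_n$-BOX in place of the PR. They also found that for $d>2$ no-signaling does not force equivalence with the $B_n^d$-BOX. Their counterexample, RB (3), is analyzed for one copy and zero error.

A single copy can be misleading, because non-locality can be distilled. Mixtures of a PR with perfectly correlated bits approach a PR when many copies are wired together [6,7]. Limits on distillation are harder to obtain. Optimal non-adaptive protocols are known [8], as are general bounds which are tight in some cases [9,10], but the optimum for a given box is usually unknown [11]. Two standard tools give nothing for RB (3), since its local fraction is zero and its maximal correlation [10] is one. A converse must also cover wirings in which the parties use their boxes in different orders, which are known to be useful [12].

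We study the many-copy problem for two kinds of target.

The first part deals with the $B_n$-BOX, whose outputs are bits. Our main result, Theorem 1, gives the exact optimal error for the worst RB, for every alphabet size and number of copies. The protocol adapts the distillation idea of [6,7]. The main new ingredient is the converse, Theorem 2, which turns any wiring of RB (3) into a classical strategy at a cost of a factor $d/(d-2)$ in error per copy.

The second part deals with the $B_n^d$-BOX for $d\ge3$. We extend the inequivalence of [5] from one copy of one box to any finite number of copies of almost every no-signaling RB. We then bound the cost of approximate simulation from both sides. Last, we give a resource inequality whose communication grows only logarithmically with the number of simulated boxes, and a many-copy converse.

## II. The case of bits

In this section the target has binary outputs, while the RB has an arbitrary alphabet. Throughout, $n\ge2$, logarithms are binary unless written $\ln$, and $h$ is the binary entropy.

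### $(n\to1,d)$ RB, $B_n$-BOX and wirings

An **$(n\to1,d)$ RB** is a box $P(A,B|a,b,A')$. Alice inputs $a=(a_0,\dots,a_{n-1})\in\mathbb Z_d^n$ and receives $A\in\mathbb Z_d$. Bob inputs $b\in\{0,\dots,n-1\}$ and $A'\in\mathbb Z_d$ and receives $B\in\mathbb Z_d$. The defining condition is that $A=A'$ implies $B=a_b$. All RBs in this paper are no-signaling in both directions.

The following lemma is essentially contained in [5].

**Lemma 1.** *In a no-signaling $(n\to1,d)$ RB, for all inputs, both outputs are uniformly distributed and*
$$B=a_b\iff A=A'. \tag{1}$$

*Proof.* The defining condition gives $P_A(\alpha|a)\le P_B(a_b|b,\alpha)$ for the marginals. Sum over $\alpha$ and average over uniform $a$. Both sides become 1, so all these inequalities are equalities. This proves (1).

Taking $b=0$ and $b=1$ shows that $P_A(\alpha|a)$ depends only on $a_0$, and also only on $a_1$. It is therefore independent of $a$. Hence $P_B(\cdot|b,\alpha)$ is constant, and both marginals equal $1/d$. ∎

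Thus, for each input, $d\cdot P$ consists of an entry 1 at $(A',a_b)$ and a doubly stochastic block of order $d-1$. Conversely, any choice of such blocks gives a no-signaling RB. These boxes therefore form a polytope, which is a single point when $d=2$.

The center of this polytope is **RB (3)**: when $A\ne A'$, the output $B$ is uniform on the $d-1$ values other than $a_b$. This is the box of [5], normalized and with the same rule for every $A'$.

For $q\ge2$, the **$B_n^q$-BOX** takes $x_1,\dots,x_{n-1}\in\mathbb Z_q$ from Alice and $y\in\{0,\dots,n-1\}$ from Bob. With $x_0=0$, it returns a uniformly random pair $X,Y\in\mathbb Z_q$ satisfying
$$X+Y=x_y. \tag{2}$$
The **$B_n$-BOX** is the case $q=2$, and the $B_2$-BOX is the PR.

In a **wiring** of $k$ boxes the parties have free shared randomness and do not communicate. Each party chooses adaptively which box to use next and what to input. Their orders need not agree. We may assume that each party uses every box.

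Once the parties' inputs and the randomness are fixed, the strings $\mathbf A,\mathbf B$ of box outputs have probability
$$\prod_{i=1}^kP\big(A_i,B_i\,\big|\,a^{(i)}(\mathbf A),\,b^{(i)}(\mathbf B),\,A'^{(i)}(\mathbf B)\big). \tag{3}$$
Alice's input $a^{(i)}$ to box $i$ does not depend on $A_i$. By Lemma 1, $\mathbf A$ is uniform on $\mathbb Z_d^k$ for every strategy. A **local strategy** is a wiring with $k=0$.

The **error** of a simulation is the total variation distance from the target, maximized over inputs. It is at least the largest probability of violating (2). The two coincide if Alice finally adds a fresh shared uniform element of $\mathbb Z_q$ to $X$ and Bob subtracts it from $Y$. All our protocols end with this step.

### Relationships

Let
$$e_n=\frac12-\frac1{2^n}\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$
This is the optimal error of a classical $(n\to1,2)$ RAC with shared randomness [13]. In particular $e_2=1/4$.

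**Theorem 1.** *Let $n,d\ge2$ and $k\ge1$. There is a wiring which, applied to $k$ copies of any no-signaling $(n\to1,d)$ RB, simulates a $B_n$-BOX with error*
$$e_n\Big(1-\frac2d\Big)^k. \tag{4}$$
*No wiring of $k$ copies of RB (3) has smaller error.*

We begin with the protocol, stated for any modulus $2\le q\le d$. The elements of $\mathbb Z_q$ are identified with the symbols $0,\dots,q-1$. The protocol does not need $x_0=0$.

**Protocol 1.** The parties hold provisional outputs $X,Y\in\mathbb Z_q$. Each round uses a fresh RB and a fresh shared uniform $r\in\mathbb Z_q\setminus\{0\}$.

1. Alice inputs $a_i=(x_i-X)\bmod q$ for all $i$. If $A=0$, she adds $r$ to $X$.
2. Bob inputs $b=y$ and $A'=0$. If $B=Y$, he subtracts $r$ from $Y$.

By (1), Alice acts exactly when $B=a_y$. If (2) holds, then $Y=a_y$. In that case both parties act or neither does, and (2) is preserved.

If (2) fails, the events that Alice acts and that Bob acts are disjoint, and each has probability $1/d$. Either action repairs (2) for exactly one value of $r$. So on every input, each round multiplies the probability of violating (2) by
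$$1-\frac{2}{d(q-1)}. \tag{5}$$

The converse comes from the following theorem.

**Theorem 2.** *Let $d\ge3$. Consider a game with finite alphabets, inputs $x,y$ and outputs $X,Y$, which is won exactly when $Y=f(x,y,X)$ for a given function $f$. For every wiring of $k$ copies of RB (3) there is a local strategy such that, for every $x$ and $y$,*
$$\Pr(\text{local strategy loses}\mid x,y)\le\Big(\frac d{d-2}\Big)^k\Pr(\text{wiring loses}\mid x,y).$$

The proof is in Appendix A.

*Proof of Theorem 1.* We first recall the classical optimum [13]. If $J$ is the number of ones among $n$ uniform bits, then $\frac1n\mathbb E\min(J,n-J)=e_n$.

Let the parties share uniform bits $w_0,\dots,w_{n-1}$. Bob takes $Y=w_y$. Alice takes for $X$ the majority of the bits $x_i\oplus w_i$, breaking ties at random. By symmetry, this violates (2) with probability $e_n$ on every input. Following it by $k$ rounds of Protocol 1 with $q=2$ gives (4).

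Conversely, fix any deterministic answers $w_i$ for Bob. Alice's output is then wrong for at least $\min(J,n-J)$ values of $y$, where $J$ counts the ones among the $x_i\oplus w_i$. For uniform $x$ these bits are uniform except for the first one. Fixing that bit does not change the law of $\min(J,n-J)$, which is invariant under complementing all the bits.

So every local strategy fails with probability at least $e_n$ on uniform inputs. Theorem 2 now gives the lower bound for $d\ge3$. For $d=2$ the value (4) is zero. ∎

The same argument applies to any XOR game in which Bob has at most $n$ inputs, under any input distribution. With $k$ copies of RB (3), the optimal losing probability is exactly $(1-2/d)^k$ times the classical one. For instance, the largest CHSH value is exactly $4-2(1-2/d)^k$.

## III. From bits to dits

We now take $d\ge3$ and let the target have $d$ outputs.

### $B_n^d$-BOX and RBs of full support

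Our $B_n^d$-BOX is the $B_n^d(+)$-BOX of [5]. Their $B_n^d(-)$-BOX differs by the local relabeling $Y\mapsto-Y$, so all results below apply to both.

One $B_n^d$-BOX gives a no-signaling RB [5]: set $x_i=a_i-a_0$, $y=b$, $A=X+a_0$ and $B=Y+A'$. Moreover, finitely many PRs approximate any bipartite no-signaling box with finite alphabets arbitrarily well [14]. By Theorem 1, the $B_n^d$-BOX and any no-signaling RB therefore approximate each other, given enough copies. We ask whether the simulation by RBs can be exact, and what it costs.

We say that a no-signaling RB has **full support** if every outcome allowed by (1) has positive probability. These boxes form the relative interior of the polytope above, so the remaining ones have measure zero in it.

### Relationships

**Theorem 3.** *Let $d\ge3$, $q\ge2$ and $n'\ge2$. For every no-signaling $(n\to1,d)$ RB of full support there is $\delta>0$ such that any wiring of $k$ copies simulates a $B_{n'}^q$-BOX with error at least*
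$$\frac14\,\delta^k\Big(1-\frac2d\Big)^k.$$
*For RB (3) one can take $\delta=1$. In particular, no finite number of copies of such an RB simulates a PR or a $B_n^d$-BOX exactly.*

*Proof.* Restrict to $x_1,y\in\{0,1\}$, with the other $x_i$ equal to zero. The four equations
$$X_0+Y_0=X_0+Y_1=X_1+Y_0=0,\qquad X_1+Y_1=1$$
are inconsistent. Hence every local strategy fails with average probability at least $1/4$, and Theorem 2 gives the claim for RB (3).

An RB of full support is entrywise at least $\delta$ times RB (3), for some $\delta>0$. By (3), replacing RB (3) with this box multiplies the probability of any event by at least $\delta^k$. ∎

Dupuis et al. [15] proved that finitely many PRs cannot simulate the mod-3 box, using the fact that 3 does not divide $2^k$. The obstruction here is different, since the RB and the $B_n^d$-BOX both have uniform $d$-valued outputs.

Let $k^*(n,d,\epsilon)$ be the least $k$ such that, for every no-signaling $(n\to1,d)$ RB, $k$ copies simulate a $B_n^d$-BOX with error at most $\epsilon$.

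**Theorem 4.** *Let $d\ge3$, $0<\epsilon\le1/100$ and $j=\lceil\log(2d/\epsilon)\rceil$. Then*
$$\max\Big\{\frac{d-2}2\ln\frac1{4\epsilon},\ \frac{d\log d}{14}\Big\}\le k^*(n,d,\epsilon)\le\min\Big\{\Big\lceil\binom d2\ln\frac1\epsilon\Big\rceil,\ j\Big\lceil d\ln\frac{2j}\epsilon\Big\rceil\Big\}.$$

None of these bounds depends on $n$. For fixed $d$ they give $k^*=\Theta(\log(1/\epsilon))$. For fixed $\epsilon$ they place $k^*$ between $\Omega(d\log d)$ and $O(d\log d\log\log d)$.

*Proof.* The first lower bound follows from Theorem 3 and $\ln\frac d{d-2}\le\frac2{d-2}$. The second is derived after Theorem 6. The first upper bound follows from (5) with $q=d$.

For the second upper bound we work modulo $2^j$ and reduce modulo $d$ at the end, an idea of Barrett et al. [16]. Put $T=\lceil d\ln(2j/\epsilon)\rceil$ and regard each $x_i$ as an integer in $\{0,\dots,d-1\}$.

**Protocol 2.** Start with $X=Y=s$, where $s\in\mathbb Z_{2^j}$ is shared and uniform. For $\ell=0,\dots,j-1$, stage $\ell$ consists of $T$ rounds of the following form.

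1. Alice inputs, as $a_i$, binary digit $\ell$ of $X+x_i$. If $A=0$, she adds $2^\ell$ to $X$ modulo $2^j$.
2. Bob inputs $b=y$ and $A'=0$. If $B$ equals binary digit $\ell$ of $Y$, he adds $2^\ell$ to $Y$ modulo $2^j$.

With $X,Y\in\{0,\dots,2^j-1\}$, the final outputs are $-X\bmod d$ and $Y\bmod d$.

Stage $\ell$ leaves the lower digits unchanged. If digits $\ell$ of $Y$ and of $X+x_y$ agree, then by (1) they keep agreeing. If they differ in a round with $A=0$, only Alice acts, and afterwards they agree.

Call $(\mathbf A,s)$ *good* if every stage contains a round with $A=0$ and the final $X$ is at most $2^j-d$. This property does not depend on the inputs. For a good pair, $Y=X+x_y$ as integers, so (2) holds with certainty.

The string $\mathbf A$ is uniform and independent of $s$, so the final $X$ is uniform. Hence the pair fails to be good with probability at most $je^{-T/d}+d/2^j\le\epsilon$. This analysis is valid for every $0<\epsilon<1$. ∎

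For trits, Theorem 3 is sharp up to a constant factor if the RB has three times as many inputs as the target.

**Theorem 5.** *For $k\ge1$, $k$ copies of any no-signaling $(3n\to1,3)$ RB simulate a $B_n^3$-BOX with error at most $\frac32\,3^{-k}$. For RB (3) the error is at least $\frac14\,3^{-k}$.*

*Proof.* The lower bound is Theorem 3. The protocol excludes one symbol in order to reduce the alphabet, as in [14], and uses boxes in opposite orders, as in [12].

1. Bob inputs $b=y$ and $A'=0$ into the first RB and obtains $B$.
2. With the other $k-1$ RBs the parties run Protocol 1 for $q=2$, starting from independent uniform bits. Bob's index is the pair $(y,B)$, and the target bit is 1 exactly when $B\ne x_y$. Write the resulting bits as signs $\sigma$ for Alice and $\tau$ for Bob.
3. Alice inputs $a_i=x_i+\sigma$, for $i<n$, into the first RB, with her other entries zero. She outputs $X=0$ if $A=0$ and $X=-\sigma$ otherwise. Bob outputs $Y=B+\tau$.

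Except with probability $\frac12\,3^{-(k-1)}$, step 2 gives $\tau=\sigma$ when $B=x_y$ and $\tau=-\sigma$ otherwise. By (1), $A=0$ exactly when $B=x_y+\sigma$. Modulo 3 there are three cases:

| $B$ | $X$ | $Y$ |
|---|---|---|
| $x_y$ | $-\sigma$ | $x_y+\sigma$ |
| $x_y+\sigma$ | $0$ | $x_y$ |
| $x_y-\sigma$ | $-\sigma$ | $x_y+\sigma$ |

Each satisfies (2). ∎

Step 2 can be done without error using $3n-1$ PRs [5]. Thus PRs together with one no-signaling $(n\to1,3)$ RB simulate a $B_n^3$-BOX exactly. Finitely many PRs alone cannot do this [15], and by Theorem 3 neither can finitely many copies of RB (3).

We next allow communication from Alice to Bob. The resource inequality of [5] spends one communicated dit on each exact $B_n^d$-BOX, and returns an erasure channel as well. With more RBs, the total communication can be made logarithmic in the number of targets.

**Resource Inequality 1.** *For $d\ge3$, $m\ge1$ and any no-signaling $(n\to1,d)$ RB,*
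$$\mathrm{poly}(m,n,d)\ \mathrm{RB}\;+\;c\ \text{c-bits}\;+\;m\ \text{sr-dits}\;\ge\;m\ B_n^d\text{-BOX},$$
*where $c=\log(md)+O(\log\log(md))$. Here c-bits are communicated bits and sr-dits are shared random dits. The simulation is exact, and the $m$ targets receive their inputs together.*

The proof is in Appendix B. By Theorem 3, the communication cannot be removed for an RB of full support.

*Limits on resource inequalities.* We now bound how much communication a given number of copies of RB (3) can replace.

Let the inputs of $m$ parallel $B_n^d$-BOXes be independent and uniform. Let Alice also hold an independent finite-valued variable $z$. The parties use $k$ copies of the $(n\to1,d)$ RB (3), shared randomness, and a message from Alice to Bob with at most $2^c$ values. Let $I$ be the mutual information between $z$ and everything Bob holds at the end.

**Theorem 6.** *In this setting, let $d\ge3$ and suppose that each of the $m$ output pairs violates (2) with probability at most $\epsilon\le1/2$. Put $\eta=h(\epsilon)+\epsilon\log d$. Then*
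$$I+m\Big(1-\frac1n\Big)\log d\le c+\frac{k\log d}{d-1}+3\sqrt{km\eta}+2m\eta. \tag{6}$$
*If no message is sent, then also*
$$m\Big(1-\frac1n\Big)\log d\le\frac{2k}d+3\sqrt{\frac{km\eta}d}+2m\eta. \tag{7}$$

The proof is in Appendix C. We note three consequences.

First, allow one RB (3) and one dit per target, and let $\epsilon\to0$. By (6), Bob learns at most $\frac1n+\frac1{d-1}$ dits about $z$ per target, even under joint processing. The protocol of [5] achieves $\frac1n$. For a single copy and zero error, Theorem 7 of [5] states the sharper bound $\frac1n$. Inequality (6) covers many copies and errors at the price of the term $\frac1{d-1}$.

Second, without communication and with vanishing error, (7) bounds the conversion rate $m/k$ by
$$\frac{2n}{(n-1)\,d\log d}<1.$$

Third, take $m=1$ and $\epsilon\le1/100$. Then $3\eta\le0.243+0.03\log d\le0.19\log d$. Using $3\sqrt{k\eta/d}\le\frac{9k}{4d}+\eta$ in (7) gives
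$$\frac{17k}{4d}\ge\frac12\log d-3\eta\ge0.31\log d.$$
Hence $k\ge d\log d/14$, which completes the proof of Theorem 4.

## IV. Conclusions and further directions

The simulation of the $B_n$-BOX by a binary RB is the case $d=2$ of an exact law. Each copy of a no-signaling $(n\to1,d)$ RB can reduce the error by the factor $1-2/d$, and no wiring of RB (3) does better. For $d\ge3$, every no-signaling RB approximates the $B_n^d$-BOX, while almost none simulates it exactly. Logarithmic communication restores exactness for any number of parallel targets.

For the $B_n^d$-BOX we have not found the exact optimal error. Theorem 4 leaves a factor $\log\log d$ at fixed error, and a factor $d$ in the coefficient of $\log(1/\epsilon)$. It also remains open whether RB (3) yields $B_n^d$-BOXes at a positive rate with vanishing error, and whether the term $\frac1{d-1}$ above can be removed.

## Appendix A: Proof of Theorem 2

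Put $\lambda=d/(d-2)$, and write $[\,\cdot\,]$ for the indicator of a statement. The proof has two parts.

1. We construct a decoder for words that are close to being constant except at one unknown position.
2. We apply it along Bob's strategy. This predicts his output from Alice's box outputs, without knowledge of her inputs.

### Part I

**Lemma 2.** *Let $d\ge3$, let $\mathcal C$ be a finite set, and let $v:\mathbb Z_d\to\mathcal C$. There are random variables $\hat s,\hat g\in\mathcal C$, with a law depending only on $v$, such that for all $s,g\in\mathcal C$ and $\beta\in\mathbb Z_d$,*
$$\Pr(\hat s\ne s)+(d-1)\Pr(\hat g\ne g)\le\lambda\Delta, \tag{8}$$
*where*
$$\Delta=[v(\beta)\ne s]+\sum_{j\ne\beta}[v(j)\ne g].$$

*Proof.* Let $N_\gamma=|v^{-1}(\gamma)|$, and let $\rho$ be the number of values taken by $v$. We always have
$$\Delta\ge d-1-N_g. \tag{9}$$
If $N_g\le1$, then $\lambda\Delta\ge d$, and (8) holds for any choice of $\hat s,\hat g$. So when checking (8) we may assume that $v$ takes the value $g$.

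*Case $\rho=1$.* Let $\hat s$ and $\hat g$ both equal the value of $v$. The left side of (8) then equals $\Delta$.

*Case $\rho=2$.* For each of the two values $\gamma$ put $\Pr(\hat g=\gamma)=(N_\gamma-1)/(d-2)$. These probabilities sum to 1. Let $\hat s$ be the value other than $\hat g$.

Denote by $g'$ the value other than $g$. If $s=g'$, the left side of (8) is
$$d\Pr(\hat g\ne g)=\lambda(d-1-N_g),$$
and (9) applies. If $s\ne g'$, every position with $v(j)=g'$ contributes to $\Delta$, so $\Delta\ge d-N_g$. The left side is then at most
$$1+\lambda(d-1-N_g)\le\lambda(d-N_g).$$

*Case $\rho\ge3$.* Choose $\hat s$ arbitrarily. Choose $\hat g$ so that $\Pr(\hat g=\gamma)\ge\lambda(N_\gamma-1)/(d-1)$ for every value $\gamma$ of $v$. This is possible because the lower bounds sum to
$$\frac{d(d-\rho)}{(d-1)(d-2)}\le\frac{d^2-3d}{d^2-3d+2}<1.$$
The left side of (8) is at most $d-\lambda(N_g-1)=\lambda(d-1-N_g)$, and (9) applies. ∎

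### Part II

In this part a strategy is deterministic, with the party's own input fixed.

**Observation 1.** Suppose that Bob starts with box $i$ and inputs $(b,\alpha)$. For every input $a$ of Alice, the outputs of this RB (3) can be generated as follows. Draw $B\in\mathbb Z_d$ and $R\in\mathbb Z_d\setminus\{\alpha\}$ uniformly and independently. Put $A_i=\alpha$ if $B=a_b$, and $A_i=R$ otherwise.

Substituting this into (3) expresses the wiring as a uniform mixture, over $(B,R)$, of wirings of the other $k-1$ boxes. In each of them Bob continues as he would after output $B$. Alice computes $A_i$ herself by the rule above when she reaches box $i$. No assumption on her order is needed.

**Lemma 3.** *Fix a strategy of Bob on $k$ copies of RB (3), with output $Y\in\mathcal C$. There is a random function $G:\mathbb Z_d^k\to\mathcal C$, with a law depending only on that strategy, such that every strategy of Alice with output $u(\mathbf A)\in\mathcal C$ satisfies*
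$$\Pr\big(G(\mathbf A)\ne u(\mathbf A)\big)\le\lambda^k\Pr\big(Y\ne u(\mathbf A)\big).$$
*On the left, $\mathbf A$ is uniform and independent of $G$. On the right, the probability refers to the wiring.*

*Proof.* We use induction on $k$. For $k=0$ take $G=Y$.

Let Bob start with box $i$ and input $(b,\alpha)$. Write $\mathbf A=(Z,A_i)$. For each output $j$ of this box, his remaining strategy has a function $G_j(Z)$ by the induction hypothesis. Sample all the $G_j$. For each $Z$, apply Lemma 2 to the word $v(j)=G_j(Z)$, and define
$$G(Z,A_i)=\begin{cases}\hat s,&A_i=\alpha,\\ \hat g,&A_i\ne\alpha.\end{cases}$$

Now take any strategy of Alice. Entry $b$ of her input to box $i$ is a function $\beta(Z)$ of the other outputs. In the wiring of Observation 1 labeled by $(j,R)$, her output is
$$u_{j,R}(Z)=\begin{cases}u(Z,\alpha),&j=\beta(Z),\\ u(Z,R),&j\ne\beta(Z).\end{cases}$$
Let $\epsilon_{j,R}$ be the probability that this differs from Bob's output in that wiring. Then $\mathbb E_{j,R}\,\epsilon_{j,R}=\Pr(Y\ne u(\mathbf A))$.

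Apply (8) with $s=u(Z,\alpha)$, $g=u(Z,R)$ and $\beta=\beta(Z)$. For this choice $\Delta=\sum_j[G_j(Z)\ne u_{j,R}(Z)]$. Divide by $d$ and average over $Z$, $R$ and the $G_j$. This gives
$$\Pr\big(G(\mathbf A)\ne u(\mathbf A)\big)\le\lambda\,\mathbb E_{j,R}\Pr\big(G_j(Z)\ne u_{j,R}(Z)\big)\le\lambda^k\,\mathbb E_{j,R}\,\epsilon_{j,R},$$
where the last step is the induction hypothesis. ∎

To prove Theorem 2, fix the randomness of the wiring. Let $X_x(\mathbf A)$ be Alice's output on input $x$. Let $G^y$ be the function that Lemma 3 assigns to Bob's strategy on input $y$.

In the local strategy the parties share a uniform string $\mathbf A$. Alice outputs $X_x(\mathbf A)$ and Bob outputs $G^y(\mathbf A)$. Lemma 3, applied with $u(\mathbf A)=f(x,y,X_x(\mathbf A))$, gives the required bound for each $x,y$. Averaging over the randomness completes the proof. ∎

## Appendix B: Proof of Resource Inequality 1

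We use concatenation [3,5] and Lautemann's method of covering by random shifts [17].

### Concatenation

Any of our RBs restricts to a $(2\to1,d)$ RB. An $(n'\to1,d)$ RB and a $(2\to1,d)$ RB together give an $(n'+1\to1,d)$ RB, as follows.

Alice feeds her first $n'$ dits into the first box. She feeds its output and her last dit into the second box, whose output is $A$. Bob inputs $A'$ into the second box. He either reads the last dit from it, or reads its first entry and uses the result as his input $A'$ to the first box.

The new box is a wiring and hence no-signaling. By induction, $n'-1$ copies give a no-signaling $(n'\to1,d)$ RB for any $n'\ge2$.

### Covering

Run Protocol 2 for each of the $m$ targets, with $\epsilon=1/(2m)$. This uses $N=mjT$ boxes, where $j=\lceil\log(4md)\rceil$ and $T=\lceil d\ln(4mj)\rceil$. Call $(\mathbf A,\mathbf s)\in\mathbb Z_d^N\times\mathbb Z_{2^j}^m$ good if it is good for all $m$ runs. At least half of all pairs are good.

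A *variant* is a pair $(\boldsymbol\alpha,\mathbf s)$ from the same set. It starts from the values $\mathbf s$. In box $t$, Bob inputs $A'=\alpha_t$ and Alice acts when $A_t=\alpha_t$. The correctness of Protocol 2 on good pairs used only (1). Hence a variant is certainly correct whenever $(\mathbf A-\boldsymbol\alpha,\mathbf s)$ is good.

Choose $L=\lfloor N\log d\rfloor+1$ variants independently and uniformly. The probability that some $\mathbf A$ is good for none of them is at most $d^N2^{-L}<1$. So we can fix $L$ variants such that every $\mathbf A$ is good for at least one.

By concatenation, build $N$ RBs of type $(nL\to1,d)$, with entries indexed by pairs $(\mu,i)$, where $\mu$ labels a variant. The protocol is:

1. Alice runs all $L$ variants at once. She enters the $n$ inputs of every variant into box $t$, and updates every variant using the single output $A_t$.
2. She sends the label $\mu$ of a variant for which her string $\mathbf A$ is good.
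3. Bob runs variant $\mu$, using the index $(\mu,y)$ wherever Protocol 2 uses $y$.

Relation (1) holds with certainty for all inputs, including inputs chosen after the message. Thus (2) holds for all $m$ targets. The $m$ shared dits then make the output distribution exact.

The protocol uses at most $N(nL-1)$ of the original RBs and $\lceil\log L\rceil=\log(md)+O(\log\log(md))$ communicated bits. ∎

## Appendix C: Proof of Theorem 6

The proof has three parts.

1. We exchange Alice's box outputs for Bob's, one at a time.
2. We bound the entropy lost in one exchange.
3. We show that Bob's outputs have large entropy even when Alice's box outputs are known.

### Part I

Since communication is one-way, we may assume that Alice uses all her boxes and sends her message $M$ before Bob starts. Let $\omega$ denote all shared and private randomness. Let $\mathbf x,\mathbf y$ be the inputs of the targets. Then
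$$I\le I(z:M,\mathbf B\,|\,\mathbf y,\omega).$$

In Parts I and II we fix $\mathbf y$ and $\omega$. Alice's view is $W=(\mathbf x,z,\mathbf A)$, and it determines $M$. The string $\mathbf A$ is uniform and independent of $(\mathbf x,z)$. Bob's string $\mathbf Y$ of final outputs is a function of $(M,\mathbf B)$.

Let $i_t$ be the $t$-th box used by Bob, $\alpha_t$ his input $A'$ to it, and $B^t$ his output. Both $i_t$ and $\alpha_t$ are functions of $(M,B^{<t})$. Put
$$K_t=\big(z,\ \mathbf Y,\ M,\ B^{<t},\ (A_i)_{i\notin\{i_1,\dots,i_t\}}\big),\qquad D_t=H(A_{i_t}|K_t)-H(B^t|K_t).$$
The pairs $(K_t,B^t)$ and $(K_{t+1},A_{i_{t+1}})$ determine each other. The sum therefore telescopes:
$$\sum_{t=1}^kD_t=H(z,\mathbf Y,M,\mathbf A)-H(z,M,\mathbf B).$$
The first term is at least $H(z)+k\log d+H(\mathbf Y|z,\mathbf A)$. The second is at most $H(z)+c+k\log d-I(z:M,\mathbf B)$. Hence
$$I(z:M,\mathbf B)+H(\mathbf Y|z,\mathbf A)\le c+\sum_tD_t. \tag{10}$$

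### Part II

Define
$$\phi(a,b)=(a+b)\,h\Big(\frac a{a+b}\Big),\qquad\phi(0,0)=0.$$
This is the entropy lost when two atoms of masses $a$ and $b$ are merged. It is jointly concave and nondecreasing in each argument.

Put $p_t=\Pr(A_{i_t}=\alpha_t)$ and $\kappa_t=I(\mathbf Y:B^t\,|\,W,B^{<t})$.

**Lemma 4.** *For every $t$,*
$$D_t\le\phi\Big(p_t,\frac{1-p_t}{d-1}\Big)+3\sqrt{p_t\kappa_t}+\kappa_t.$$

*Proof.* We drop the index $t$, writing $A=A_{i_t}$ and $B=B^t$. Let $U=(W,B^{<t})$ and $F=[A=\alpha]$. Then $F$ is a function of $U$, and $K$ is a function of $(U,\mathbf Y)$.

Given $U$, the output $B$ is fixed if $F=1$ and uniform on $d-1$ values if $F=0$. Therefore
$$(1-p)\,H(B|K,F=0)\ge H(B|U,\mathbf Y)=(1-p)\log(d-1)-\kappa. \tag{11}$$

Condition on a value of $K$, which fixes $\alpha$. Let $\theta$ be the conditional probability of $F=1$. Let $\nu$ be the conditional law of $B$ given also $F=0$. The conditional entropy of $A$ is at most
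$$h(\theta)+(1-\theta)\log(d-1).$$
The conditional law of $B$ is a mixture over $j$ of the laws $\theta\delta_j+(1-\theta)\nu$, where $\delta_j$ is the point mass at $j$. By concavity its entropy is at least
$$h(\theta)+(1-\theta)H(\nu)-\phi\big(\theta,(1-\theta)\max_j\nu_j\big).$$

Subtract these bounds and average over $K$. By (11) and the concavity of $\phi$,
$$D\le\kappa+\phi(p,\tau),\qquad\tau=\Pr\big(F=0,\ B=\hat B(K)\big), \tag{12}$$
where $\hat B(K)$ is a most likely value under $\nu$.

It remains to bound $\tau$. The quantity $\kappa$ is the relative entropy between the law of $(U,\mathbf Y,B)$ and the law obtained by resampling $B$ given $U$ alone. Under the second law, the event defining $\tau$ has probability $\tau_0\le(1-p)/(d-1)$.

Relative entropy satisfies $D(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$. With data processing, this gives $\kappa\ge(\sqrt\tau-\sqrt{\tau_0})^2$. Hence
$$\sqrt\tau\le\sqrt{\frac{1-p}{d-1}}+\sqrt\kappa.$$
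Finally, $\ln(1+u^2)\le u$ for $u\ge0$, so
$$0\le\frac{\partial}{\partial w}\phi(p,w^2)=2w\log\Big(1+\frac p{w^2}\Big)\le\frac{2\sqrt p}{\ln2}\le3\sqrt p.$$
Thus $\phi(p,\tau)\le\phi\big(p,\frac{1-p}{d-1}\big)+3\sqrt{p\kappa}$, and (12) gives the lemma. ∎

By the chain rule, $\sum_t\kappa_t=H(\mathbf Y|W)$. Call this quantity $E$.

For $d\ge3$ we have $\log\frac d{d-1}\le\frac{\log e}{d-1}\le\frac{\log d}{d-1}$. Gibbs' inequality then gives, for every $p$,
$$\phi\Big(p,\frac{1-p}{d-1}\Big)\le p\log\frac d{d-1}+\frac{1-p}{d-1}\log d\le\frac{\log d}{d-1}.$$
Lemma 4 and the Cauchy–Schwarz inequality now yield
$$\sum_tD_t\le\frac{k\log d}{d-1}+3\sqrt{kE}+E. \tag{13}$$

Suppose that no message is sent. Apply Observation 1 to Bob's first $t-1$ boxes in turn. In each resulting wiring, $i_t$ and $\alpha_t$ are fixed and Alice's remaining outputs are uniform. Hence $p_t=1/d$. Since $\phi(1/d,1/d)=2/d$, in this case
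$$\sum_tD_t\le\frac{2k}d+3\sqrt{\frac{kE}d}+E. \tag{14}$$

### Part III

We now let $\mathbf y$ and $\omega$ be random again. Let $\mathbf Y^*(\mathbf y)$ be the string of correct outputs for Bob, with entries $x_{\ell,y_\ell}-X_\ell$ for $\ell=1,\dots,m$. It is a function of $(W,\mathbf y,\omega)$. Fano's inequality, applied to each entry, gives
$$H(\mathbf Y|\mathbf Y^*)\le m\eta,\qquad H(\mathbf Y^*|\mathbf Y)\le m\eta.$$
The first bound shows that the average of $E$ is at most $m\eta$.

For any fixed $\mathbf y$, consider the $n$ strings $\mathbf Y^*(\mathbf y+i\mathbf 1)$ for $i=0,\dots,n-1$, with addition modulo $n$. Together they contain every difference $x_{\ell,i}-X_\ell$. Since $x_{\ell,0}=0$, they determine $\mathbf x$. Their entropies given $(z,\mathbf A,\omega)$ therefore sum to at least $m(n-1)\log d$.

As $\mathbf y$ is uniform and independent of $(W,\omega)$, it follows that
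$$H(\mathbf Y|z,\mathbf A,\mathbf y,\omega)\ge H(\mathbf Y^*|z,\mathbf A,\mathbf y,\omega)-m\eta\ge m\Big(1-\frac1n\Big)\log d-m\eta. \tag{15}$$

Average (10) over $\mathbf y$ and $\omega$, and insert (15). Using (13) and the concavity of the square root gives (6). With no message, using (14) together with $c=0$ and $I\ge0$ gives (7). ∎
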